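# Best vs Worst Equilibria in Decentralized Verifiable Computation

Claude

*Autonomous unpublished manuscript*

## Abstract

A client who outsources a verifiable computation on a fixed budget wants many providers to solve it. Gong, Kate, Psomas and Terzoglou compare auctions with bid-free reward rules for this task, assuming that costlier providers are faster. They score auctions at the truthful equilibrium and reward rules at the worst one. We ask what a single mechanism can guarantee at its worst and its best pure equilibrium together.

We answer this for deterministic mechanisms that pay only for work, when costs are positive and the optimal number of providers $k^*$ is large. Attracting a $\gamma$ fraction of $k^*$ in every equilibrium and a $\beta$ fraction in some equilibrium is impossible if $\int_0^1\max\{\beta,\gamma/(1-\gamma y)\}\,dy>1$. If the integral is below $1$, a bid-free rule that reads exact timestamps achieves it. We also find the exact, smaller region for rules that see only the order of submissions. For rules that see only who submitted, the optimal best-equilibrium fraction is $e/(e+1)\approx0.731$, provided the number of agents $n$ satisfies $\log\log n=o(k^*)$.

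## 1 Introduction

Proof markets and other Web3 services pay several providers for the same computation, so that no single provider can stall or censor a client. Providers work only if the reward covers their cost. How many of them take part is therefore decided in equilibrium.

Gong, Kate, Psomas and Terzoglou [GKPT24] model this problem and compare two kinds of mechanisms. Their benchmark is $k^*$, the largest number of providers that the budget can cover. Among *non-revelation* mechanisms, which map submission times to rewards, their Harmonic rule attracts $(1-1/e)k^*-O(1)$ providers in every equilibrium. They prove this optimal under a condition called reward-monotonicity. Among *revelation* mechanisms, their auction I-GSP attracts $k^*-1$ providers, including a fast one. They conclude that there is a revelation gap.

These two guarantees have different quantifiers. The first holds in all equilibria, and the second holds in one. A client may reasonably want both: a good outcome if providers coordinate, and an acceptable one if they do not. We therefore ask: *which pairs of worst-equilibrium and best-equilibrium guarantees are compatible, and what must a mechanism observe to achieve them?*

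### 1.1 Our contribution

Throughout, mechanisms are deterministic and pay only agents who work, costs are positive, and equilibria are pure. A mechanism is *$(\gamma,\beta)$-decentralized* if every equilibrium has at least $\gamma k^*-O(1)$ workers and some equilibrium has at least $\beta k^*-O(1)$. For $0<\gamma\le\beta<1$, define

$$\Phi(\gamma,\beta)=\int_0^1\max\Big\{\beta,\frac{\gamma}{1-\gamma y}\Big\}dy,\qquad \Psi(\gamma,\beta)=\max_{0\le z\le\beta}\Big\{\frac{\beta-z}{1-z}+\ln\frac{\beta}{\beta-\gamma z}\Big\}.$$

Explicitly, $\Phi=\beta$ if $\beta\ge\frac{\gamma}{1-\gamma}$, and $\Phi=\frac\beta\gamma-1-\ln\frac{\beta(1-\gamma)}{\gamma}$ otherwise.

In Section 3 we show that no mechanism is $(\gamma,\beta)$-decentralized when $\Phi>1$, whatever bids it collects (Theorem 3.1). A non-revelation mechanism suffices when $\Phi<1$ (Theorem 3.2), so bids do not move the frontier. It follows that the $1-1/e$ barrier needs no reward-monotonicity and binds auctions too. It also follows that a worst-case guarantee of $1/2$ is compatible with a nearly optimal best equilibrium.

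The mechanism of Theorem 3.2 treats one timestamp as a message. In Section 4 we turn to *prize tables*, which, like the Harmonic rule, pay by turnout and rank alone. Their frontier is $\Psi=1$ (Theorems 4.1 and 4.2). The supremum of the achievable $\beta$ is as follows, to two decimals.

| Worst-equilibrium guarantee $\gamma$ | $\to0$ | $1/2$ | $0.6$ | $1-1/e$ |
|---|---|---|---|---|
| All mechanisms, or non-revelation ones | 1 | 1 | 0.88 | 0.63 |
| Prize tables | $\to1$ | 0.81 | 0.73 | 0.63 |

We also revisit efficiency, that is, the speed of the fastest worker. At the worst equilibrium, the impossibility of [GKPT24] extends to auctions (Theorem 4.3). At the best equilibrium, a prize table nearly matches I-GSP, unless the fast agent needs almost the whole budget (Theorem 4.4).

In Section 5 we consider rules that ignore time altogether. Such a rule has no evidence about which submitters are cheap, and the Equal Reward rule guarantees only $1/2$. Yet the optimal best-equilibrium guarantee is $\frac{e}{e+1}k^*$, up to an additive $O(\sqrt{k^*}+\log\log n)$ (Theorems 5.1 and 5.2). The reason is that the set of submitters can itself encode their costs. Some dependence on $n$ is unavoidable (Proposition 5.1).

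### 1.2 Related work

**Procurement and participation under a budget.** The closest work is [GKPT24]. Budget-feasible auctions were introduced by Singer [Sin10]. In large markets, the optimal ratio for truthful auctions with no speed information is $1-1/e$ [AGN14]. Anagnostides et al. [ABL+26] study payments that depend only on who opts in. For submodular values in large markets, they show that the optimal deterministic price of anarchy is $2$. Their price of stability results concern coarse correlated equilibria. Section 5 determines the optimal pure price of stability in the unit-value case of their model: it is $1+1/e$ in the regime above. Other models of procurement from several blockchain providers appear in [BNW26, GNR26].

**Anarchy versus stability.** Filos-Ratsikas, Giannakopoulos and Lazos [FGL19] proposed studying this trade-off in mechanism design, and did so for scheduling. Ramaswamy, Paccagnan and Marden [RPM17] studied it for covering games. Their frontier has the same endpoints as our general one, although their games have no participation costs or budget.

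**Techniques.** Lemma 2.1 is a form of Maskin monotonicity [Mas99], and adapts Lemma 1 of [FGL19]. Lemma 2.3 is a one-sided variant of the classical bracketing bound for monotone functions [vdVW96]. Theorem 5.2 combines random coding with the shifted payments of I-GSP. The idea that payoff-relevant actions can double as codewords appears in [GHN06].

## 2 Preliminaries

We use the model of [GKPT24]. The client has budget $1$ and deadline $T$. There are $n$ agents with distinct *names* in $[n]$. Agent $i$ can finish at time $t_i\in(0,T]$ at cost $c_i>0$, and $c_i>c_j$ implies $t_i<t_j$. Costs above $1$ are allowed. A set is *affordable* if its total cost is at most $1$, and $k^*$ is the largest size of an affordable set.

Ties in time are always broken by name. In proofs we *index* agents from slowest to fastest, so that $c_1\le c_2\le\cdots$. Mechanisms see names, not indices. If $c_1+\dots+c_k\le1$, then for all $j\le k$,

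$$c_j\le\frac1{k-j+1}\qquad\text{and}\qquad c_1+\dots+c_j\le\frac jk.\tag{1}$$

**Mechanisms.** For each $n$, a *mechanism* offers each agent a set of actions. This set does not depend on her cost, and can only grow if she becomes faster. An action profile determines a set of *workers* and non-negative rewards for them, of total at most $1$. A worker's utility is her reward minus her cost, and everyone else has utility $0$. An action $\bot$, which never leads to work, is always available.

This covers deterministic auctions that pay only the selected agents, such as I-GSP. In a *non-revelation* mechanism, the actions other than $\bot$ are the submission times in $[t_i,T]$, and the workers are the submitters.

An *equilibrium* is a pure Nash equilibrium. As in [GKPT24], an agent who is indifferent between working and not working prefers to work. The workers in any equilibrium form an affordable set.

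**Definition 2.1.** Let $0<\gamma\le\beta<1$. A mechanism is *$(\gamma,\beta)$-decentralized* if there is a constant $C\ge0$, independent of $n$, such that on every instance all equilibria have at least $\gamma k^*-C$ workers, and there is an equilibrium with at least $\beta k^*-C$ workers.

An outcome is *$\frac{k}{k^*}$-efficient* if some worker is at least as fast as every agent who belongs to an affordable set of size at least $k$.

**Prize tables.** A *prize table* has, for each $\ell$, a row $0\le p^\ell_1\le\dots\le p^\ell_\ell$ of sum at most $1$. If $\ell$ agents submit, the $j$-th slowest submission receives $p^\ell_j$. Delaying never raises an agent's prize.

Row $\ell$ *covers* an instance if $\ell\le n$ and $c_j\le p^\ell_j$ for all $j\le\ell$. Row $0$ always covers. A set $S$ of size $\ell$ is *closed* if every $i\notin S$ has $c_i>p^{\ell+1}_{j+1}$, where $j$ is the number of members of $S$ slower than $i$. If $S$ is closed and row $\ell$ pays each member at least her cost, then it is an equilibrium for exactly the members of $S$ to submit, at their true times.

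**Useful technical facts.** We use three lemmas repeatedly.

**Lemma 2.1.** An equilibrium of any mechanism remains an equilibrium if we lower the costs of some workers, keeping their times, and give some non-workers cost $2$ and an earlier time.

*Proof.* A worker's preference between two outcomes in which she works does not depend on her cost, and her utility remains non-negative. An agent of cost $2$ has negative utility whenever she works. Nothing changes for the other agents. ∎

**Lemma 2.2.** If $\ell\le n$ and row $\ell+1$ does not cover, there are a closed set $\{s_1<\dots<s_\ell\}$ and an integer $0\le j_0\le\ell$ such that $s_j=j$ for $j\le j_0$, and $c_{s_j}\le p^{\ell+1}_{j+1}$ for $j>j_0$.

*Proof.* Consider the $\ell$-sets in which every $j$ satisfies $s_j=j$ or $c_{s_j}\le p^{\ell+1}_{j+1}$. The set $[\ell]$ is one of them. Let $S$ be one that maximizes $\sum_js_j$. The indices with $s_j=j$ form an initial segment, which defines $j_0$.

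Suppose that some $i\notin S$, with $j$ slower members, has $c_i\le p^{\ell+1}_{j+1}$. If $j\ge1$, replacing $s_j$ by $i$ contradicts maximality. If $j=0$, then $j_0=0$, so row $\ell+1$ pays every member of $S\cup\{i\}$ at least her cost. It then does the same for the $\ell+1$ cheapest agents, so it covers, a contradiction. ∎

A *shape* is a non-decreasing step function $q:(0,1]\to[0,\infty)$ with $\int q\le1$. For any function $f$ on $(0,1]$, write $f[\ell]_j=\int_{(j-1)/\ell}^{j/\ell}f$.

**Lemma 2.3.** Let $m\ge3$ be an integer and $\theta=1-2/m$. There is a set $Q_m$ of at most $16^m$ shapes with the following property. For every $k$ and all $0\le x_1\le\dots\le x_k$ of sum at most $1$, some $q\in Q_m$ satisfies
$$q(y)\ge\theta k\,x_{\lceil\theta ky\rceil}\quad\text{for all }y\in(0,1].$$
In particular, $q[\ell]_j\ge\frac{\theta k}{\ell}x_j$ whenever $j\le\ell\le\theta k$.

*Proof.* Let $f(y)$ be $kx_{\lceil ky\rceil}$ plus the non-negative constant that makes $\int f=1$. Put $\sigma=\int_{1-1/m}^1f\in[1/m,1]$ and $\delta=\lfloor m\sigma\rfloor/m$, so that $\sigma/2\le\delta\le\sigma$. For $1\le i\le m-2$, let $z_i=\lceil f(i/m)/\delta\rceil$. Since $f(i/m)\le m\sigma$, we have $z_i\le2m$.

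Define $q=\theta\delta z_i$ on $(\frac{i-1}{m-2},\frac{i}{m-2}]$. Then $q(y)\ge\theta f(\theta y)$, which gives the required inequality. Moreover,
$$\int q=\frac1m\sum_i\delta z_i\le\int_{1/m}^{1-1/m}f+\delta\le1.$$
There are $m$ choices of $\delta$ and at most $\binom{3m-2}{m-2}\le8^m$ non-decreasing sequences $(z_i)$. For the last assertion, note that $y>(j-1)/\ell$ implies $\lceil\theta ky\rceil\ge j$. ∎

## 3 General Mechanisms

We first bound what any mechanism can achieve. We then match the bound without bids.

### 3.1 A limit for revelation and non-revelation mechanisms

An equilibrium cannot tell a cheap worker from one whose cost is almost zero. A worst-case guarantee therefore limits the number of cheap workers in *every* equilibrium, including the best one.

**Theorem 3.1.** If a mechanism is $(\gamma,\beta)$-decentralized, then $\Phi(\gamma,\beta)\le1$.

*Proof.* Fix a large $k$ and times $0<\tau_1<\dots<\tau_k\le T$. For each $s\in[k]$, take $s$ agents of type $(1/s,\tau_s)$. Then $k^*=k$, so there is an equilibrium with $\ell$ workers, where $\beta k-C\le\ell\le k$. Put $K=(\ell+C)/\gamma$. Every instance in which this profile is an equilibrium has $k^*\le K$.

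Fix $s\in[k]$, and let $N_s$ be the number of workers of cost below $1/s$. Lower their costs to $1/k^2$. Give every non-worker of cost below $1/s$ the type $(2,\tau_1/2)$. The result is a valid instance, and the equilibrium persists by Lemma 2.1. The $N_s$ modified workers, together with $s-1$ agents of cost $1/s$, are affordable. Hence
$$N_s+s-1\le K.$$

Return to the original instance, and let $1/s_j$ be the cost of the $j$-th cheapest worker. If $s_j\ge2$, then $N_{s_j-1}\ge j$, so $s_j\le K-j+2$. This also holds if $s_j=1$, since $K\ge\ell$. The workers are affordable, so
$$1\ge\sum_{j=1}^\ell\max\Big\{\frac1k,\frac1{K-j+2}\Big\}=\frac1\ell\sum_{j=1}^\ell\max\Big\{\frac\ell k,\frac{\gamma}{1-\gamma j/\ell+(C+2\gamma)/\ell}\Big\}.$$
As $k\to\infty$, the right side is at least $\Phi(\gamma,\beta)-o(1)$. ∎

We have $\Phi(\gamma,\beta)\ge\ln\frac1{1-\gamma}$, with equality only if $\beta=\gamma$. So no mechanism that always has an equilibrium guarantees more than $1-1/e$ in all of them. A mechanism that attains $1-1/e$ cannot guarantee a larger fraction even at its best equilibrium.

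### 3.2 The Chair Rule: matching the limit without bids

Suppose $\Phi=\Phi(\gamma,\beta)<1$, and let $w=(1-\Phi)/2$. Define a default prize table by
$$u^\ell_j=\max\Big\{\frac\beta\ell,\frac1{\ell/\gamma-j+1}\Big\},\qquad p^\ell_j=\min\{w,u^\ell_j\}.$$
The sum $\sum_ju^\ell_j$ is a left Riemann sum for $\Phi$, whose integrand is non-decreasing. Using this and $1/\gamma\ge1$, we get
$$\sum_ju^\ell_j\le\Phi\qquad\text{and}\qquad p^{\ell+1}_{j+1}\le p^\ell_j.\tag{2}$$

A *proposal* $(S,v)$ consists of a set $S$ of names and payments $v_i\in[0,w]$ for $i\in S$. The payments must be rational multiples of $w$ with total at most $1-w$. There are countably many proposals, so we can label the times in $(0,T)$ with proposals in such a way that every proposal appears in every interval.

The rule $\mathcal R^{\text{Chair}}$ works as follows.

1. The *chair* is the agent with the smallest name among those who submit strictly before $T$, if there is one. She receives $w$.
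2. Let $O$ be the set of all other submitters. If the chair's submission time is labeled $(S,v)$ and $S=O$, they are paid according to $v$.
3. Otherwise they are paid by the default table, applied to $O$.

The total reward is at most $1$, and nobody ever receives more than $w$.

**Theorem 3.2 (Chair Rule).** If $\Phi(\gamma,\beta)<1$, the non-revelation mechanism $\mathcal R^{\text{Chair}}$ is $(\gamma,\beta)$-decentralized.

*Proof.* First, we bound an arbitrary equilibrium. Let $\ell=|O|$. Set aside the chair, if any, and the non-submitter whose entry would make $O$ equal to the proposed set, if any. Index the remaining agents. We may assume $k=k^*-2\ge1$, and the first $k$ remaining agents are affordable.

If they all submit, we are done. Otherwise let $j\le k$ be the first who does not. If she submitted at time $t_j$, she would either become the chair or receive at least $p^{\ell+1}_j$, since agents $1,\dots,j-1$ would rank below her. By (1),
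$$\min\Big\{w,\frac1{(\ell+1)/\gamma-j+1}\Big\}<c_j\le\frac1{k-j+1}.$$
So either $\ell\ge j-1>k-1/w$, or $\ell>\gamma k-1$. In both cases $\ell\ge\gamma k^*-O(1)$.

Next, we construct a large equilibrium. Call an agent *eligible* if her cost is at most $w$. Other agents never want to submit.

*Case 1: every eligible agent has time $T$.* Let $\ell$ be the largest row that covers, and take $S$ from Lemma 2.2. By (2), row $\ell$ pays every member of $S$ at least her cost. Hence all members are eligible, and neither they nor any eligible entrant can become the chair. So $S$ submitting at time $T$ is an equilibrium.

All eligible agents have the same cost, which is at most $1/k^*$. If $(1-\beta)k^*\ge1/w$, then by (1) the first $\lfloor\beta k^*\rfloor$ agents are eligible, and row $\lfloor\beta k^*\rfloor$ covers. Otherwise $k^*=O(1)$. Thus $\ell\ge\beta k^*-O(1)$.

*Case 2: some eligible agent has time below $T$.* Let $g$ be the one with the smallest name. Set her aside, index the others, and put $k=k^*-1$. Let $\ell_0$ be the largest row that covers the remaining agents. Set $\ell=\lfloor\beta k\rfloor$ if this exceeds $\ell_0$ and $(1-\beta)k\ge1/w$. Set $\ell=\ell_0$ otherwise. Then $\ell\ge\beta k^*-O(1)$, and row $\ell+1$ does not cover. Take $S$ and $j_0$ from Lemma 2.2.

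We claim that all members of $S$ are eligible and that their total cost is at most $\Phi$. For $j>j_0$, (2) gives $c_{s_j}\le p^\ell_j$. If $\ell=\ell_0$, the same bound holds for $j\le j_0$. If $\ell>\ell_0$, then (1) gives $c_j\le1/(k-\ell+1)\le w$ for $j\le j_0$, and
$$\sum_{j\le j_0}c_j\le\frac{j_0}k\le\frac{j_0\beta}\ell\le\sum_{j\le j_0}u^\ell_j.$$
In both cases the claim follows from (2).

Since $\Phi<1-w$, some proposal $(S,v)$ pays every member at least her cost. Let $g$ submit at a time in $[t_g,T)$ with this label, and let the members of $S$ submit at their true times.

Agent $g$ receives the largest possible reward, and no eligible agent can displace her as chair. A member of $S$ therefore cannot change her reward by changing her time. An eligible entrant would void the proposal and be paid by the table, which does not cover her cost because $S$ is closed. So this profile is an equilibrium. ∎

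## 4 Prize Tables

The Chair Rule can offer harmonic prizes to entrants while paying its cheap workers almost nothing. A prize table has to pay the prizes it offers. We determine what this costs, and then turn to efficiency.

### 4.1 A stronger limit

**Theorem 4.1.** If a prize table is $(\gamma,\beta)$-decentralized, then $\Psi(\gamma,\beta)\le1$.

*Proof.* We first show that every row dominates a harmonic sequence.

**Claim 4.1.** For every integer $K$ and all $j\le\ell\le\gamma K-C$, we have $p^\ell_j\ge\frac1{K-j+1}$.

*Proof.* Fix $K$ and take a violation $(\ell,j)$ with $\ell$ minimal. Choose $c$ with $p^\ell_j<c<\frac1{K-j+1}$. Take $K$ agents with distinct times. The fastest $K-j+1$ have cost $c$. The others have a common cost below $\min\{c,1/K\}$, small enough that $k^*=K$.

Let the $j-1$ slowest and the $\ell-j$ fastest agents submit at their true times. By minimality of $\ell$, row $\ell-1$ pays each of them at least her cost. An entrant would receive at most $p^\ell_j<c$. This is an equilibrium with $\ell-1<\gamma K-C$ workers, a contradiction. ∎

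Fix $z\in[0,\beta)$ and a large $k$. Take $N=\lfloor zk\rfloor$ agents of cost $1/k^2$ and $k-N$ faster agents of cost $\frac{1-1/k}{k-N}$. Then $k^*=k$, and some equilibrium has $\ell\ge\beta k-C$ workers. At least $\ell-N$ of them have the higher cost, so the top $\ell-N$ prizes are at least that cost. Claim 4.1 with $K=\lceil(\ell+C)/\gamma\rceil$ bounds the other prizes, giving
$$1\ge(\ell-N)\frac{1-1/k}{k-N}+\sum_{j=1}^N\frac1{K-j+1}.$$
Along a subsequence, $\ell/k$ tends to some $b\ge\beta$, and we obtain
$$\frac{b-z}{1-z}+\ln\frac b{b-\gamma z}\le1.$$
The derivative of the left side in $b$ is $\frac1{1-z}-\frac{\gamma z}{b(b-\gamma z)}$. It is non-negative for $b\ge\beta$, since $\gamma z\le b^2$ and $b-\gamma z\ge b(1-z)$. So the inequality also holds at $b=\beta$. The case $z=\beta$ follows by continuity. ∎

### 4.2 The Rotating Rule: turnout selects the prizes

By Lemma 2.3, finitely many shapes suffice to pay for almost all of any affordable set. We let the rows cycle through these shapes, so that a small change in turnout selects the right one. Put
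$$h(y)=\frac{\gamma}{1-\gamma y},\qquad\bar q(y)=\max\{\beta q(\beta y),h(y)\}.$$

**Claim 4.2.** If $\Psi(\gamma,\beta)\le1$, then $\int\bar q\le1$ for every shape $q$.

*Proof.* Up to a null set, a shape is a convex combination of the zero function and functions $q_z=\mathbf 1_{(z,1]}/(1-z)$ with $z\in[0,1)$. The map $q\mapsto\int\bar q$ is convex and monotone, so it suffices to treat $q_z$. With $u=\beta/\gamma$, substituting $x=\beta y$ turns the integral into
$$I(z)=\int_0^\beta\max\Big\{q_z(x),\frac1{u-x}\Big\}dx.$$
Let $z_0=\beta+1-u\le\beta$. There are three cases.

- If $\max\{z_0,0\}\le z\le\beta$, then $q_z$ attains the maximum on all of $(z,\beta]$. So $I(z)=\ln\frac u{u-z}+\frac{\beta-z}{1-z}\le\Psi(\gamma,\beta)$.
- If $z>\beta$, then $I(z)=I(\beta)$.
- If $0\le z\le z_0$, then $q_z$ attains the maximum exactly on $(z,z+u-1]$. So $I(z)=I(\beta)+\xi-\ln(1+\xi)$, where $\xi=\frac{u-1}{1-z}$. This is non-decreasing in $z$, so $I(z)\le I(z_0)$. ∎

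Fix $m\ge3$, and assign the shapes of $Q_m$ cyclically to the even rows. The table $\mathcal R^{\text{Rot}}$ is
$$p^\ell_j=\begin{cases}\bar q[\ell]_j&\text{if $\ell$ is even and is assigned $q$,}\\[2pt] \dfrac1{(\ell+1)/\gamma-j+1}&\text{if $\ell$ is odd.}\end{cases}$$

**Theorem 4.2 (Rotating Rule).** If $\Psi(\gamma,\beta)\le1$, then $\mathcal R^{\text{Rot}}$ is a prize table. On every instance, all of its equilibria have more than $\gamma k^*-2$ workers, and some equilibrium has at least $(1-\frac2m)\beta k^*-2\cdot16^m$.

*Proof.* For even $\ell$, we have $p^\ell_j\ge\frac1\ell h(\frac{j-1}\ell)=\frac1{\ell/\gamma-j+1}$. Therefore
$$p^\ell_j\le p^{\ell+1}_j\ \text{ for odd }\ell,\qquad p^{\ell+1}_{j+1}\le p^\ell_j\ \text{ for even }\ell.\tag{3}$$
All rows are non-decreasing. Even rows respect the budget by Claim 4.2, and odd rows then do so by (3).

First, consider an equilibrium with $\ell<k^*$ workers, and let $j\le\ell+1$ be the first non-worker. By submitting at time $t_j$ she would receive at least $p^{\ell+1}_j$. So
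$$\frac1{(\ell+2)/\gamma-j+1}\le p^{\ell+1}_j<c_j\le\frac1{k^*-j+1},$$
which gives $\ell>\gamma k^*-2$.

Second, we show that there is an equilibrium whose size is the largest covering row $\ell$. If $\ell$ is even, Lemma 2.2 and (3) give a closed set whose members are all paid at least their cost. If $\ell$ is odd, then by (3) either $\ell=n$ or $c_{\ell+1}>p^{\ell+1}_{\ell+1}$. In both cases $[\ell]$ is closed.

Finally, we show that a large row covers. Apply Lemma 2.3 to $c_1,\dots,c_{k^*}$ to get $q$. Let $\ell\le\theta\beta k^*$ be an even row that is assigned $q$. For $y>(j-1)/\ell$,
$$\bar q(y)\ge\theta\beta k^*c_{\lceil\theta\beta k^*y\rceil}\ge\ell c_j,$$
so row $\ell$ covers. Unless the claimed bound is negative, such a row exists within $2\cdot16^m$ of $\theta\beta k^*$. ∎

### 4.3 Efficiency at the worst and the best equilibrium

Theorem 3.5 of [GKPT24] rules out non-revelation mechanisms that combine $1$-efficiency with non-trivial decentralization. Auctions fare no better when efficiency is required of all equilibria.

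**Theorem 4.3.** Suppose a mechanism has an equilibrium with at least two workers on every instance with sufficiently large $k^*$. Then, on some instance, it has an equilibrium that is not $1$-efficient.

*Proof.* For large $k$, take $k$ agents of type $(1/k,T)$ and one agent $g$ of type $(1-\frac1{2k},T/2)$. Consider an equilibrium whose set of workers $W$ has size at least two. Since $W$ is affordable, $g\notin W$.

Lower the costs in $W$ to $\frac1{2k^2}$, and give the other slow agents the type $(2,T/4)$. The equilibrium persists by Lemma 2.1. Now $W\cup\{g\}$ is the largest affordable set, and every worker is slower than $g$. ∎

At the best equilibrium, one table nearly matches I-GSP for all large target sizes at once.

**Theorem 4.4.** For every $\epsilon\in(0,1)$ there are a prize table and a constant $k_0$ with the following property. Let $k_0\le k\le k^*$, and let $g$ be the fastest agent in any affordable set of size at least $k$. If $c_g\le1-\epsilon$, then some equilibrium is $\frac k{k^*}$-efficient and has at least $(1-\epsilon)k$ workers.

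*Proof.* Fix $m\ge4/\epsilon^2$. Odd rows are zero. Even rows cycle through the pairs $(s,q)\in\{\frac1m,\frac2m,\dots,1\}\times Q_m$. A row $\ell$ with pair $(s,q)$ consists of the prizes $s\,q[\ell-1]_j$ for $j<\ell$ and the prize $1-s$, in sorted order.

Let $B=1-c_g\ge\epsilon$. We have $g\ge k$ and $c_1+\dots+c_{k-1}\le B$. Take $q$ from Lemma 2.3 for the numbers $c_j/B$ with $j<k$, and take $s=\lfloor mB\rfloor/m$. Then
$$M:=\frac sB\,\theta(k-1)\ge\Big(1-\frac{3\epsilon}4\Big)(k-1).$$
For large $k$, some row $\ell$ with pair $(s,q)$ satisfies $(1-\epsilon)k\le\ell\le M$. In this row, $s\,q[\ell-1]_j\ge c_j$ for $j<\ell$, and $1-s\ge c_g$. Sorting both prizes and costs preserves these inequalities, so every member of $\{1,\dots,\ell-1,g\}$ is paid at least her cost. This set is closed because row $\ell+1$ is zero. ∎

## 5 Time-Oblivious Mechanisms

A non-revelation mechanism is *time-oblivious* if its rewards depend only on the set of submitters' names. Times then play no role, and every positive cost vector can be completed to a valid instance. We study the best equilibrium alone.

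Both bounds in this section come from the quantity $(d+1)^\ell/\ell!$, where $\ell$ agents work and $d=k^*-\ell$ abstain. It crosses $1$ when $\ell\approx ed$, that is, when $\ell\approx\frac e{e+1}k^*$.

**Theorem 5.1.** For all $n\ge k\ge3$, every time-oblivious mechanism has an instance with $k^*=k$ on which every equilibrium has fewer than $\frac e{e+1}(k+1)$ workers.

*Proof.* Let $L=\lceil\frac e{e+1}(k+1)\rceil\le k$ and $d=k-L$, so that $L\ge e(d+1)$. Put $B=L(L+1)/2$ and $\eta=1/(B+\frac12)$.

Take $k$ distinguishable cards, $d$ of value $0$ and one of each value $1,\dots,L$. Deal them uniformly at random to $k$ fixed agents. A card of value $v\ge1$ means cost $v\eta$, and a card of value $0$ means cost $\eta/(2k)$. All other agents have cost $2$. Every deal has $k^*=k$.

Fix a set $S$ of $\ell\ge L$ card holders. Divide their rewards by $\eta$, round down, and sort the results as $v_1\le\dots\le v_\ell$. Then $\sum_jv_j\le B$. For all members to be paid at least their cost, the $j$-th must hold a card of value at most $v_j$. There are at most $d+v_j$ such cards, and the previous members hold $j-1$ of them.

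So either there is no suitable way to deal cards to $S$, or there are at most $\prod_j(d+v_j-j+1)$ ways and all factors are positive. The factors sum to at most
$$\ell(d+1)+B-\frac{\ell(\ell+1)}2\le\ell(d+1).$$
By the AM–GM inequality, their product is at most $(d+1)^\ell$.

The expected number of sets of size at least $L$ whose members are all paid at least their cost is therefore at most
$$\sum_{\ell=L}^k\binom k\ell\frac{(k-\ell)!}{k!}(d+1)^\ell=\sum_{\ell=L}^k\frac{(d+1)^\ell}{\ell!}.$$
Since $L!\ge e(L/e)^L$, the first term is at most $1/e$. Consecutive terms have ratio at most $1/e$, so the sum is below $1$. Hence some deal admits no such set. ∎

For the matching rule, we would like to pay the $\ell$ amounts $c_{d+1},\dots,c_{d+\ell}$, as I-GSP does with a shift of one. The rule does not know who should receive which amount, so it fixes a guess for every set. With a shift of about $\ell/e$, some set's guess is correct.

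**Theorem 5.2 (Shuffle Rule).** For every $n\ge3$ there is a deterministic time-oblivious mechanism that has, on every instance, an equilibrium with at least $\frac e{e+1}k^*-O(\sqrt{k^*}+\log\log n)$ workers.

*Proof.* For even $\ell\ge2$, put
$$m=\lceil\sqrt\ell\rceil+2,\qquad x=\ln(36\cdot16^m\ell^2\ln n),\qquad d=\lceil\ell/e+x\rceil.$$
Call $\ell$ *active* if $x\le\ell$ and $d+\ell\le n$. Sets of any other size, including all odd sizes, receive nothing. In particular, the empty profile is always an equilibrium.

For each set $S$ of active size $\ell$, independently draw a uniform shape $q\in Q_m$ and a uniform ordering $s_1,\dots,s_\ell$ of $S$. When exactly $S$ submits, agent $s_j$ receives $q[\ell]_j$.

First, we fix a good outcome of these draws. A *request* is a shape $q\in Q_m$ together with a list $(i_1,\dots,i_{d+\ell})$ of distinct names. A set of size $\ell$ *serves* the request if it drew $q$ and its ordering satisfies $s_j\in\{i_1,\dots,i_{d+j}\}$ for every $j$.

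Exactly $(d+1)^\ell$ sequences of distinct names satisfy this condition. The probabilities that the various sets serve a given request therefore sum to at least
$$\frac{(d+1)^\ell}{16^m\,\ell!}\ge\frac{(1+ex/\ell)^\ell}{16^m\,e\ell}\ge\frac{e^x}{16^m\,e\ell}>13\,\ell\ln n.$$
Here we used $\ell!\le e\ell(\ell/e)^\ell$ and the inequality $1+es\ge e^s$ for $s\in[0,1]$. By independence, the request is unserved with probability at most $n^{-13\ell}$.

Since $m,d\le2\ell$, there are at most $16^mn^{d+\ell}\le n^{9\ell}$ requests. So some outcome of the draws serves them all. Fix such an outcome for every active $\ell$.

Next, consider an instance and an active $\ell$ with $d+M\le k^*$, where $M=\lceil\ell/\theta\rceil$ and $\theta=1-2/m$. Lemma 2.3, applied to $c_{d+1},\dots,c_{d+M}$, gives a shape $q$ with $q[\ell]_j\ge c_{d+j}$ for all $j\le\ell$. Form a request from $q$ and the names of the $d+\ell$ cheapest agents, in increasing order of cost.

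In a set that serves this request, $s_j$ has cost at most $c_{d+j}$, so every member is paid at least her cost. An entrant would make the size odd and receive nothing. This is an equilibrium with $\ell$ workers.

Finally, $d+M=(1+\frac1e)\ell+O(\sqrt\ell+\log\log n)$. Let $\ell$ be the largest even integer below $\frac e{e+1}k^*-C_1(\sqrt{k^*}+\ln\ln n)$, for a large absolute constant $C_1$. If $\ell\ge2$ and $x\le\ell$, then $d+M\le k^*\le n$, so $\ell$ is active and we are done. Otherwise $\ell\le O(1+\log\log n)$, and the empty equilibrium meets the claimed bound. ∎

The dependence on $n$ cannot be dropped. In a huge population, some group of agents is treated almost symmetrically, and the hard distribution of [AGN14] applies to it.

**Proposition 5.1.** For every $\epsilon>0$ and all large $k$, there is an $n$ with the following property. Every time-oblivious mechanism on $n$ agents has an instance with $k^*=k$ on which all equilibria have fewer than $(1-\frac1e+3\epsilon)k$ workers.

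*Proof.* Let $B=(1-\frac2e+2\epsilon)k$. Color each set of size $\ell\le k$ by its rewards, listed in order of name, multiplied by $B$ and rounded down to multiples of $\epsilon$. For large $n$, applying Ramsey's theorem once for each $\ell$ gives $k$ agents whose $\ell$-subsets all have one color $(v^\ell_1,\dots,v^\ell_\ell)$. Its entries sum to at most $B$.

Let $X_1,X_2,\dots$ be independent with distribution function $F(x)=\frac1{e(1-x)}$ on $[0,1-\frac1e]$. Their mean is $1-\frac2e$. Give the $i$-th of the $k$ agents, in order of name, cost $(X_i+\epsilon)/B$. Give everyone else cost $2$. With probability $1-o(1)$, we have $k^*=k$.

An equilibrium of size $\ell$ requires indices $i_1<\dots<i_\ell\le k$ with $X_{i_j}\le v^\ell_j$. Choose each $i_j$ as early as possible in the infinite sequence. Then $i_\ell$ is a sum of independent geometric variables, whose means lie between $e(1-v^\ell_j)$ and $e$.

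If $(1-\frac1e+3\epsilon)k\le\ell\le k$, then $\mathbb E[i_\ell]\ge e(\ell-B)\ge(1+e\epsilon)k$. A Chernoff bound gives $\Pr[i_\ell\le k]\le e^{-\Omega(\epsilon^2k)}$. A union bound over $\ell$ completes the proof. ∎

## 6 Conclusion

When deterministic revelation and non-revelation mechanisms are scored at the same pure equilibria, collecting bids does not improve the asymptotic decentralization frontier. The information that a reward rule reads does matter. Names and exact timestamps give the frontier $\Phi=1$, and ranks alone give $\Psi=1$. Names alone give a best-equilibrium fraction of $e/(e+1)$ when $\log\log n=o(k^*)$.

Our good equilibria require agents to coordinate using knowledge of each other's types, and we do not show that natural dynamics reach them. The Shuffle Rule is non-explicit, and it would be interesting to find a version whose rewards and large equilibria can be computed efficiently. We also leave open the full trade-off between $\gamma$ and $\beta$ for time-oblivious rules.
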